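# The Price of Hierarchy in Linear Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance spectra of natural data often decay as power laws, and weakly regularized linear diffusion models overfit less when the decay is steeper. We ask whether this benefit survives once the regularization is optimized. For Gaussian data we prove that it reverses. In every dimension $d$ and for every sample size $N$, the Kullback–Leibler divergence of the optimally tuned ridge model increases strictly with the power-law exponent $k$. We then allow arbitrary training rules for the linear denoiser and measure the likelihood-weighted excess test loss. In the limit $N/d\to\alpha$, we express the optimal loss as an explicit integral over the population spectrum, and we show that widening spectral gaps can only increase it. For $\alpha<1$ the loss per dimension grows as $\frac k2(\alpha-1-\ln\alpha)$. For $\alpha>1$ it rises to a spectrum-independent ceiling, asymptotic to $d/4N$. Finally, hierarchy also increases the optimal cumulative divergence of arbitrary non-linear generative models.

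## 1 Introduction

Diffusion models learn from far fewer examples than worst-case theory requires, and the structure of real data is a natural candidate for the explanation. Linear denoisers make it possible to test such explanations exactly [2, 4]. Merger and Goldt [1] used them to study spectra $\lambda_\nu\propto\nu^{-k}$. For $N<d$ and a fixed small ridge, they found that the Kullback–Leibler divergence (DKL) falls as $k$ grows. For $N>d$, the DKL per dimension approaches $d/4N$ whatever the spectrum. They also observed numerically that the best ridge decreases with $N$ and $k$.

The last observation raises a question about the first. If the best ridge depends on $k$, then a comparison at fixed ridge mixes the difficulty of the data with the quality of the tuning. *Is hierarchical data easier to learn when each spectrum receives its best regularization?* Two effects compete. Wide spectral gaps make eigenvectors easier to locate, but they also make each misalignment more costly.

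The optimal regularizer itself is known. Ledoit and Péché [6] found the optimal shrinkage of sample eigenvalues, and Ledoit and Wolf [7] studied it under DKL-type losses. Shrinkage also appears in the theory of energy-based models [3] and lazily trained diffusion models [5]. Less is known about the loss that remains after optimal shrinkage. In [7] it is an integral against the implicitly defined sample spectrum. The effect of eigenvalue dispersion was explored by simulation in [8], and Bongiorno and Lamrani [9] studied inverse-Wishart populations by symbolic regression. We are not aware of an explicit formula for general spectra, or of a theorem ordering their optimal losses.

Our results are as follows.

- At every finite $N$ and $d$, hierarchy raises the DKL of the tuned ridge model, and the optimal ridge decreases with $N$ and $k$ (Theorem 1).
- The high-dimensional loss of the best linear model is an explicit functional of the population spectrum, which may be unbounded (Theorem 2).
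- This functional is monotone in the hierarchy at every ratio $N/d$ (Theorem 3). Its growth with $k$ separates the regimes $N<d$ and $N>d$ (Corollary 4).
- For arbitrary generative models, the optimal DKL accumulated over the first $N$ samples increases with the hierarchy (Theorem 5).

Section 2 fixes the setting. All proofs are in the appendices.

## 2 Linear diffusion models

Let $d\ge2$ and $N\ge1$. The training set $X=(x_1,\dots,x_N)$ is drawn i.i.d. from $\rho=\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. The empirical covariance is
$$\Sigma_0=XX^{\mathrm T}/N=\Sigma^{1/2}W\Sigma^{1/2},\qquad W=GG^{\mathrm T}/N,$$
with $G$ a standard Gaussian $d\times N$ matrix.

We call $\Sigma'$ **more hierarchical** than $\Sigma$ if $\lambda'_\nu/\lambda_\nu$ is non-increasing in $\nu$, and *strictly* so if this ratio is not constant. Equivalently, every gap $\lambda_\nu/\lambda_{\nu+1}$ is at least as large for $\Sigma'$. This order is familiar from sphericity testing [12]. It ignores the overall scale and ranks power laws by $k$.

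Write a noised sample as $y=x+\sqrt s\,\epsilon$. This is $x_t/\sqrt{\bar\alpha_t}$ in the notation of [1], with $s=(1-\bar\alpha_t)/\bar\alpha_t$. A linear denoiser $y\mapsto M_sy$ has test loss
$$L_s=\mathbb E\|\epsilon-M_sy\|^2=d-2\sqrt s\operatorname{Tr}M_s+\operatorname{Tr}M_s(\Sigma+s)M_s^{\mathrm T},$$
whose minimum is $L_s^*=d-s\operatorname{Tr}(\Sigma+s)^{-1}$. We combine the noise levels with the likelihood weighting [13]:
$$\mathcal E=\int_0^\infty(L_s-L_s^*)\,\frac{ds}{2s}.$$
The denoisers $M_s=\sqrt s(\hat\Sigma+s)^{-1}$ generate samples from $\mathcal N(0,\hat\Sigma)$. For them, direct integration gives
$$\mathcal E=\tfrac12\big[\operatorname{Tr}\hat\Sigma^{-1}\Sigma-d+\ln\det\hat\Sigma-\ln\det\Sigma\big]=\mathrm{DKL}\big(\rho\,\|\,\mathcal N(0,\hat\Sigma)\big).\tag{1}$$

We study two quantities. The ridge model of [1] has $\hat\Sigma=\Sigma_0+c$, and is assessed there by the DKL in the opposite direction:
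$$K_N(c,\Sigma)=\mathbb E\,\mathrm{DKL}\big(\mathcal N(0,\Sigma_0+c)\,\|\,\rho\big).$$
The second quantity is the loss of the best linear model,
$$D_{N,d}(\Sigma)=\frac1d\ \inf_{X\mapsto(M_s)_{s>0}}\ \sup_{O\in O(d)}\ \mathbb E_{O\Sigma O^{\mathrm T}}[\mathcal E].$$
The infimum runs over all measurable training rules, including noise-dependent ridges and early stopping. A rule may be tailored to the spectrum, but it must learn the eigenvectors from the data. The optimal rule has the form used in (1), so $D_{N,d}$ is also an optimal DKL (Appendix B.1).

## 3 Hierarchical spectra and optimal regularization

**Tuning the ridge reverses the effect of hierarchy.** We begin with the model and the divergence of [1].

**Theorem 1.** *The function $K_N(\cdot,\Sigma)$ has a unique minimizer $c_N^*(\Sigma)>0$, which decreases strictly with $N$. Let $\Sigma'$ be strictly more hierarchical than $\Sigma$.*

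*(a) We have $\min_cK_N(c,\Sigma')>\min_cK_N(c,\Sigma)$.*

*(b) If $\operatorname{Tr}\Sigma'=\operatorname{Tr}\Sigma$, then $c_N^*(\Sigma')<c_N^*(\Sigma)$.*

*(c) If $\operatorname{Tr}\Sigma'=\operatorname{Tr}\Sigma$ and $N<d$, then $K_N(c,\Sigma')<K_N(c,\Sigma)$ for all sufficiently small $c>0$.*

Parts (b) and (c) confirm the observations of [1]. Part (a) shows that the ranking in (c) is inverted by tuning. The reason is that $K_N$ depends only on the matrix $c\Sigma^{-1}$. Raising $k$ at fixed $c$ and fixed trace increases the mean eigenvalue of this matrix, which helps an under-regularized model. It also makes the matrix more anisotropic, which is harmful by convexity. Tuning $c$ removes the first effect.

**The optimal learning curve is an explicit integral.** Theorem 1 might merely reflect that an isotropic ridge suits isotropic data. We therefore turn to $D_{N,d}$.

Since $D_{N,d}$ is invariant under rescaling $\Sigma$, we take $\lambda_\nu=\lambda(\nu/d)$, where the *profile* $\lambda:(0,1]\to[1,\infty)$ is non-increasing. We write $\langle f\rangle=\int_0^1f(u)\,du$ and require $\langle\ln\lambda\rangle<\infty$. Power laws have profile $\lambda(u)=u^{-k}$. Define
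$$T(w)=\Big\langle\frac{\lambda^2}{|\lambda-w|^2}\Big\rangle,\qquad Q(r)=\frac2\pi\int_0^\pi\big(T(e^{r+i\theta})-\alpha\big)_+\sin^2\theta\,d\theta,$$
$$\mathcal A=\int_{-\infty}^\infty\big[Q(r)-(1-\alpha)_+\mathbf 1_{r<0}\big]\,dr.$$
For $\alpha<1$, let $\kappa>0$ solve $\langle\lambda/(\lambda+\kappa)\rangle=\alpha$. For $\alpha>1$, set
$$D_\infty(\alpha)=\frac12-\frac{\alpha-1}2\ln\frac\alpha{\alpha-1},$$
and let $D_\infty(1)=\frac12$.

**Theorem 2.** *As $d\to\infty$ with $N/d\to\alpha\in(0,\infty)$, the optimal loss $D_{N,d}$ converges to*
$$D(\alpha,\lambda)=\begin{cases}D_\infty(\alpha)-\mathcal A,&\alpha\ge1,\\[6pt]\dfrac12+\dfrac{1-\alpha}2\ln\dfrac{\alpha\kappa^2}{1-\alpha}-\dfrac12\Big\langle\ln\Big(1+\dfrac\kappa\lambda\Big)\Big\rangle-\mathcal A,&\alpha<1.\end{cases}\tag{2}$$

The sample spectrum does not appear in (2), and for $\alpha\ge1$ there is no self-consistency equation to solve. A single function $T$, linear in the spectral distribution, determines that whole part of the learning curve. The sample size sets the height at which $T$ is cut. The region $\{T>\alpha\}$ is the analogue of Biane's region for free convolution with a semicircle [10]. The proof turns an integral over its boundary into an integral over its interior.

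**Widening spectral gaps raises the optimal loss.** Formula (2) lets us compare two spectra one ray $\arg w=\theta$ at a time.

**Theorem 3.** *Let $\lambda,\lambda'$ be profiles such that $\lambda'/\lambda$ is non-increasing. Then*
$$D(\alpha,\lambda')\ge D(\alpha,\lambda)\qquad\text{for every }\alpha>0.$$
*The inequality is strict if $\lambda'/\lambda$ is strictly decreasing.*

Along a ray, $T$ is an average of copies of one kernel, translated to the points $\ln\lambda$. For $\alpha\ge1$, spreading these points reduces the area above the level $\alpha$. This step is a one-dimensional inequality of Kneser–Poulsen type (compare [11]). For $\alpha<1$, the nullspace of $\Sigma_0$ requires two further comparisons.

**The price is unbounded for $N<d$ and saturates for $N>d$.**

**Corollary 4.** *For $\lambda(u)=u^{-k}$, the limit $D$ vanishes at $k=0$ and increases strictly with $k$. For fixed $\alpha<1$,*
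$$D=\frac k2\,(\alpha-1-\ln\alpha)+O(1)\qquad(k\to\infty).$$
*For $\alpha>1$ and $k\ge1$, with a universal constant $C$,*
$$0<D_\infty(\alpha)-D\le\frac C{k^2(\alpha-1)^2}.$$

Since $D_\infty(\alpha)=1/(4\alpha)+O(\alpha^{-2})$, the $d/4N$ law of [1] reappears as the *worst case* over spectra. For power laws with $k\ge1$, no regularizer improves its leading coefficient.

## 4 Extension to non-linear models

**Hierarchy increases the cumulative divergence of the best generative model.** Let $q_n(\cdot\mid x_1,\dots,x_n)$ be the distribution generated by an arbitrary model trained on $n$ examples. Define
$$I_N(\Sigma)=\inf_{q_0,\dots,q_{N-1}}\ \sup_{O\in O(d)}\ \sum_{n=0}^{N-1}\mathbb E\,\mathrm{DKL}\big(\mathcal N(0,O\Sigma O^{\mathrm T})\,\|\,q_n\big).$$
This is the smallest achievable area under a learning curve, also known as the minimax redundancy [14].

**Theorem 5.** *If $\Sigma'$ is strictly more hierarchical than $\Sigma$, then $I_N(\Sigma')>I_N(\Sigma)$ for all $N\ge1$ and $d\ge2$.*

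## 5 Discussion

When the eigenvectors must be learned, the higher cost of misalignment outweighs the easier detection of well-separated directions. Hierarchy protects an under-regularized model, but it raises the loss of an optimally regularized one. The two regimes of [1] remain distinct at the optimum: the price of hierarchy grows without bound for $N<d$ and is capped for $N>d$.

The scope of this conclusion matters. Our losses are scale-free and subtract the irreducible error. The raw test loss on a fixed noise schedule can still fall with $k$, because directions far below the smallest noise level contribute little to it. Our learners also have no prior knowledge of the eigenvectors, whereas a convolutional architecture supplies some for images.

Theorems 2 and 3 concern the DKL in the direction (1). In the opposite direction we have proved monotonicity only for ridge models. Theorem 5 concerns the sum over sample sizes and makes no claim about its individual terms.

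## A Ridge regularization at finite size

We prove Theorem 1 using a standard fact about majorization [15]. Suppose two identically sorted vectors have equal sums, and their difference is non-negative on the largest entries and non-positive on the rest. Then every symmetric convex function is at least as large on the first vector. It is strictly larger if the function is strictly convex and the vectors differ.

Put $B=d\,\Sigma^{-1}/\operatorname{Tr}\Sigma^{-1}$ and define $B'$ likewise. Since $\lambda'_\nu/\lambda_\nu$ is monotone and not constant, the fact applies, with distinct vectors, to:

- the spectra of $B'$ and $B$;
- the centred log-spectra of $\Sigma'$ and $\Sigma$;
- the spectra of $\Sigma'$ and $\Sigma$, when their traces agree.

Because $\mathbb E\operatorname{Tr}W=d$, we have
$$K_N(c,\Sigma)=\mathcal F(tB),\qquad t=\frac cd\operatorname{Tr}\Sigma^{-1},\qquad\mathcal F(A)=\tfrac12\big[\operatorname{Tr}A-\mathbb E\ln\det(W+A)\big].$$

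**The minimizer.** We have $2\partial_t\mathcal F(tB)=d-f_N(t,B)$, where $f_N(t,B)=\mathbb E\operatorname{Tr}B(W+tB)^{-1}$. The function $f_N$ decreases strictly to $0$ in $t$. Its limit at $t=0$ is $dN/(N-d-1)>d$ if $N>d+1$, and is infinite otherwise. So the unique minimizer $t^*>0$ solves $f_N=d$.

The matrix $W$ for $N+1$ samples is the average of its $N+1$ leave-one-out versions. The map $W\mapsto\operatorname{Tr}B(W+tB)^{-1}$ is strictly convex. Hence $f_{N+1}<f_N$, and $t^*$ decreases strictly with $N$.

**Part (a).** The function $\mathcal F$ is strictly convex and invariant under orthogonal conjugation. Thus $\mathcal F(tB')>\mathcal F(tB)$ for every $t>0$. Evaluate this at the minimizer for $B'$.

**Part (b).** The function $tf_N(t,B)=d-\mathbb E\operatorname{Tr}W(W+tB)^{-1}$ is concave and conjugation-invariant in $B$. Hence $f_N(t,B')\le f_N(t,B)$, and $t^*$ is no larger for $B'$. At equal traces, $\operatorname{Tr}\Sigma'^{-1}>\operatorname{Tr}\Sigma^{-1}$. The claim follows from $c^*=t^*d/\operatorname{Tr}\Sigma^{-1}$.

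**Part (c).** Write $\Sigma=g\tilde\Sigma$ with $\det\tilde\Sigma=1$. As $c\to0$,
$$2K_N(c,\Sigma)=(d-N)\ln(g/c)-\mathbb E\ln\det(G^{\mathrm T}\tilde\Sigma G/N)+o(1).$$
At equal traces, $g'<g$. By the Cauchy–Binet formula, the log-determinant is a log-sum-exp of affine functions of the centred log-spectrum. Its expectation is therefore convex and symmetric, and is at least as large for $\Sigma'$. ∎

## B The optimal linear model in high dimension

### B.1 Reduction to the posterior mean

Let $\Sigma=O\Lambda O^{\mathrm T}$ with $\Lambda=\operatorname{diag}(\lambda_\nu)$ and $O$ Haar distributed. Put $\bar\Sigma=\mathbb E[\Sigma\mid X]$. Since $L_s$ is affine in $\Sigma$, the rule $M_s=\sqrt s(\bar\Sigma+s)^{-1}$ minimizes the Haar-averaged loss at every $s$. This rule is rotation-equivariant, so its risk does not depend on $O$. It is therefore minimax.

Let $l_1\ge\dots\ge l_d$ and $e_1,\dots,e_d$ be the eigenvalues and eigenvectors of $\Sigma_0$. The posterior density of $O$ is proportional to $\exp(-\frac N2\operatorname{Tr}\Sigma^{-1}\Sigma_0)$, which is invariant under each reflection $e_i\mapsto-e_i$. Hence $\bar\Sigma=\sum_i\xi_ie_ie_i^{\mathrm T}$ for some numbers $\xi_i$. Using (1) and $\mathbb E\operatorname{Tr}\bar\Sigma^{-1}\Sigma=d$,
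$$2D_{N,d}=\frac1d\,\mathbb E\sum_i\ln\xi_i-\frac1d\sum_\nu\ln\lambda_\nu.\tag{3}$$
In the setting of Theorem 2, we have $\xi_i\ge1$, and the last average tends to $\langle\ln\lambda\rangle$. We assume $\alpha\ne1$ until the end of Appendix C.

### B.2 Results from random matrix theory

Define
$$z(w)=w\Big(1-\frac1\alpha\Big\langle\frac\lambda{\lambda-w}\Big\rangle\Big),\qquad\text{so that}\qquad\operatorname{Im}z(w)=\operatorname{Im}w\,\Big(1-\frac{T(w)}\alpha\Big).\tag{4}$$
We use three published results on Marchenko–Pastur laws. None requires a bounded spectrum.

**(R1)** [16] For each $\zeta\in\mathbb C^+$ there is a unique $w(\zeta)\in\mathbb C^+$ with $z(w(\zeta))=\zeta$. The measure $F_d=\frac1d\sum_i\delta_{l_i}$ converges weakly, almost surely, to the law $F$ with
$$\int\frac{dF(l)}{l-\zeta}=-\frac\alpha{w(\zeta)}-\frac{1-\alpha}\zeta.$$

**(R2)** [17] The function $1/w$ extends continuously to $\mathbb R\setminus\{0\}$. The law $F$ has density $\alpha\operatorname{Im}w(l)/(\pi|w(l)|^2)$ on $(0,\infty)$ and mass $(1-\alpha)_+$ at $0$.

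**(R3)** [18] For $s>0$, the spectral law of $W+s\Sigma^{-1}$ converges weakly, almost surely. The Stieltjes transform of the limit satisfies
$$m(\zeta)=\Big\langle\Big(\frac s\lambda-\zeta+\frac\alpha{\alpha+m(\zeta)}\Big)^{-1}\Big\rangle.$$

We record some consequences. By (4) and (R1), $w$ maps $\mathbb C^+$ conformally onto $\mathbb C^+\cap\{T<\alpha\}$. On this set, Cauchy–Schwarz gives $|z(w)|\le(1+\alpha^{-1/2})|w|$. It also bounds the part of $\langle\lambda/(\lambda-w)\rangle$ with $\lambda>R$ by $(\alpha\langle\mathbf 1_{\lambda>R}\rangle)^{1/2}$, so $z(w)/w\to1$ as $w\to\infty$ within the set. Thus $w(l)$ is finite, non-zero and continuous for $l>0$, and $w(l)/l\to1$ as $l\to\infty$.

Since $\Sigma\ge1$, each $l_i$ is at least the corresponding eigenvalue of $W$. So the restriction of $F$ to $(0,\infty)$ is supported away from $0$. The bound $l_i\le\|W\|\lambda_i$ makes $\ln(1+l)$ uniformly integrable under $\mathbb EF_d$, and integrable under $F$.

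For $s>0$, the number $\kappa_s=-w(-s)$ is the unique positive solution of
$$\alpha(1-s/\kappa_s)=\langle\lambda/(\lambda+\kappa_s)\rangle.\tag{5}$$
As $s\to\infty$, $\kappa_s/s\to1$. As $s\to0$, we have $\kappa_s\to\kappa$ if $\alpha<1$, and $\kappa_s/s\to\alpha/(\alpha-1)$ if $\alpha>1$.

The Ledoit–Péché shrinkage function [6] is
$$\xi(l)=\frac{|w(l)|^2}l\quad(l>0),\qquad\xi(0)=\frac{\alpha\kappa}{1-\alpha}\quad(\alpha<1).$$
The rest of this appendix proves
$$2D_{N,d}\longrightarrow\int\ln\xi\,dF-\langle\ln\lambda\rangle.\tag{6}$$
For bounded spectra and shrinkage rules that converge to a fixed function, limits of this kind are given in [6, 7]. We need unbounded spectra and arbitrary rules.

### B.3 Local averages of the $\xi_i$

Let $Z_s=\|(W+s\Sigma^{-1})^{-1}\|=\|\Sigma^{1/2}(\Sigma_0+s)^{-1}\Sigma^{1/2}\|$. We first show that $\mathbb EZ_s^2=O(1)$.

Choose $R$ so that, for large $d$, at most $N/2$ eigenvalues of $\Sigma$ exceed $R$. Split a vector as $a=a_1+a_2$, with $a_1$ in their eigenspace and $a_2$ orthogonal to it. Let $W_{11}$ be the block of $W$ on that eigenspace, and put $q=a^{\mathrm T}(W+s\Sigma^{-1})a$. Then
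$$|a_2|^2\le Rq/s,\qquad|W^{1/2}a_1|\le\sqrt q+\|W\|^{1/2}|a_2|.$$
Therefore $Z_s\le R/s+2\|W_{11}^{-1}\|(1+R\|W\|/s)$. By the standard tail bounds for Gaussian singular values [19, §10], each fixed moment of $\|W\|$ and $\|W_{11}^{-1}\|$ stays bounded as $d\to\infty$. This proves the claim.

Adding $\eta>0$ to $W+s\Sigma^{-1}$ changes the normalized trace of its inverse by at most $\eta Z_s^2$. So (R3) gives $\frac1d\operatorname{Tr}(W+s\Sigma^{-1})^{-1}\to m(0^-)$ in $L^1$. The equation in (R3) says that $s(1+m(0^-)/\alpha)$ solves (5). Put $\Theta_d=\frac1d\sum_i\xi_i\delta_{l_i}$ and take conditional expectations given $X$:
$$\int\frac{d\Theta_d(l)}{l+s}\longrightarrow\alpha\Big(\frac{\kappa_s}s-1\Big)\quad\text{in }L^1.$$

The right side vanishes as $s\to\infty$, which gives tightness of the measures $\Theta_d/(1+l)$. By the continuity theorem for Stieltjes transforms, they converge weakly in probability to $\Theta/(1+l)$, where $\Theta$ has Stieltjes transform $\alpha(w(\zeta)/\zeta-1)$. Inversion gives the density $\alpha\operatorname{Im}w(l)/(\pi l)$ on $(0,\infty)$. There is an atom of mass $\alpha\kappa$ at $0$ if $\alpha<1$, and none otherwise. Thus $\Theta=\xi F$.

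### B.4 Convergence of the loss

**Upper bound.** Choose a continuous $\varphi>0$ on $[0,\infty)$ that equals $\xi$ on the support of $F$ and satisfies $\varphi(l)/l\to1$. Then
$$\ln\xi_i\le\ln\varphi(l_i)+\xi_i/\varphi(l_i)-1.$$
We have $\mathbb E\int\varphi^{-1}d\Theta_d\to1$ by B.3, and $\mathbb E\int\ln\varphi\,dF_d\to\int\ln\xi\,dF$ by uniform integrability. With (3), this is the upper bound in (6).

**Lower bound.** We must show that the $\xi_i$ do not oscillate around their local averages. Write matrices in the basis $(e_i)$. An infinitesimal rotation of $O$ in the $(i,j)$ plane changes $\Sigma_{ij}$ at rate $\Sigma_{jj}-\Sigma_{ii}$, and changes $\operatorname{Tr}\Sigma^{-1}\Sigma_0$ at rate $2(l_i-l_j)(\Sigma^{-1})_{ij}$. Invariance of Haar measure therefore gives
$$\xi_j-\xi_i=N(l_i-l_j)\,\mathbb E\big[(\Sigma^{-1})_{ij}\Sigma_{ij}\mid X\big].$$

Fix $R\ge1$, and restrict all sums below to indices with $l_i,l_j<R$. The corresponding block of $\Sigma$ has norm at most $(R+1)Z_1$, and $\|\Sigma^{-1}\|\le1$. Hence $\xi_i\le(R+1)\mathbb E[Z_1\mid X]$ for these indices, and Cauchy–Schwarz gives
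$$\frac1{d^2}\,\mathbb E\sum_{l_i\ne l_j}\frac{|\xi_i-\xi_j|}{|l_i-l_j|}\le C_R.\tag{7}$$

Divide $[0,R)$ into bins of width $\delta\le1$, the last possibly shorter. Let $\tilde\xi_i$ be the mean of the $\xi_j$ in the bin of $l_i$. For $\eta>0$, the bins with at most $\eta\delta d$ eigenvalues together contain at most $2\eta Rd$ of them. Treating these bins separately,
$$\frac1d\,\mathbb E\sum_i|\xi_i-\tilde\xi_i|\le C_R\eta+\frac1{\eta\delta d^2}\,\mathbb E\sum_{|l_i-l_j|\le\delta}|\xi_i-\xi_j|.$$
Average this over $\delta\in[\delta_0,1]$ with the probability measure $d\delta/(\delta\ln(1/\delta_0))$. Since $\int_b^\infty\delta^{-2}d\delta=1/b$, inequality (7) bounds the average by
$$C_R\eta+\frac{C_R}{\eta\ln(1/\delta_0)}.\tag{8}$$

For each fixed $\delta$, B.3, Fatou's lemma and Jensen's inequality give
$$\liminf_d\frac1d\,\mathbb E\sum_i\ln\tilde\xi_i\ge\sum_{\text{bins }J:\,F(J)>0}F(J)\ln\frac{\Theta(J)}{F(J)}\ge\int_{[0,R)}\ln\xi\,dF.$$
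On $[1,\infty)$ the logarithm is non-negative and 1-Lipschitz. Averaging over $\delta$ and applying Fatou again, the lower limit of the first term in (3) is at least $\int_{[0,R)}\ln\xi\,dF$ minus (8). Let $\delta_0\to0$, then $\eta\to0$, then $R\to\infty$. This proves (6). ∎

## C The explicit formula

### C.1 Convergence of $\mathcal A$

Put $P_\theta(t)=|1-e^{t+i\theta}|^{-2}$, so that $T(e^{r+i\theta})=\langle P_\theta(r-\ln\lambda)\rangle$. For $t<0$ we have $P_\theta(t)\sin\theta=\sum_{n\ge1}e^{(n-1)t}\sin n\theta$. Together with $P_\theta(t)=e^{-2t}P_\theta(-t)$, this gives
$$\frac2\pi\int_0^\pi P_\theta(t)\sin^2\theta\,d\theta=\min(1,e^{-2t}).$$
Also $|P_\theta(t)-1|\le3e^tP_\theta(t)$ for $t<0$. With $S(r)=\langle\mathbf 1_{\ln\lambda>r}\rangle$, it follows that
$$\frac2\pi\int_0^\pi|T(e^{r+i\theta})-S(r)|\sin^2\theta\,d\theta\le3\big\langle e^{-|r-\ln\lambda|}\big\rangle.$$
Now $S=1$ on $(-\infty,0)$ and $\int_0^\infty S\,dr=\langle\ln\lambda\rangle$. So the double integral defining $\mathcal A$ converges absolutely. It is continuous in $\alpha$ by dominated convergence, and
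$$\Big|\mathcal A-\int_0^\infty(S(r)-\alpha)_+\,dr\Big|\le6.\tag{9}$$

### C.2 From the boundary to the interior

**Lemma 6.** *For every $\chi\in C_c^\infty(\mathbb R)$,*
$$\int_{l>0}\chi(\ln|w(l)|)\,dF(l)=\langle\chi(\ln\lambda)\rangle+\int\big(\tfrac12\chi''-\chi'\big)\,Q\,dr.$$

*Proof.* Let $h=\operatorname{Im}z$ on $\mathbb C^+$, and let $g\in C_c^\infty(\mathbb C)$ vanish on $\mathbb R$. For $\eta>0$, a conformal change of variables and Green's identity give
$$\iint_{\mathbb C^+}(h-\eta)_+\Delta g=\iint_{\operatorname{Im}\zeta>\eta}(\operatorname{Im}\zeta-\eta)\,\Delta(g\circ w)=\int_{\mathbb R}g(w(l+i\eta))\,dl.$$
Here $g\circ w$ has bounded support because $|\zeta|\le(1+\alpha^{-1/2})|w(\zeta)|$. Let $\eta\to0$, using (R2) and $h_+\le\operatorname{Im}w$. Since $w(l)$ is real for $l<0$,
$$\iint_{\mathbb C^+}h_+\Delta g=\int_0^\infty g(w(l))\,dl.$$

Write $y=\operatorname{Im}w$. Green's identity on the half-plane gives $\iint_{\mathbb C^+}y\,\Delta g=0$ and, for real $\lambda$,
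$$\iint_{\mathbb C^+}\frac y{|\lambda-w|^2}\,\Delta g=-\pi\,\partial_yg(\lambda).$$
The integral of $\lambda^2y/|\lambda-w|^2$ over a bounded subset of $\mathbb C^+$ is bounded uniformly in $\lambda$. So Fubini's theorem and (4) give $\iint_{\mathbb C^+}h\,\Delta g=\frac\pi\alpha\langle\lambda^2\partial_yg(\lambda)\rangle$. Subtracting,
$$\frac1\alpha\iint_{\mathbb C^+}y\,(T-\alpha)_+\,\Delta g=\int_0^\infty g(w(l))\,dl-\frac\pi\alpha\big\langle\lambda^2\partial_yg(\lambda)\big\rangle.\tag{10}$$

Now choose
$$g(e^{r+i\theta})=\frac\alpha\pi e^{-r}\chi(r)\sin\theta,\qquad\text{for which}\qquad\Delta g=\frac\alpha\pi e^{-3r}(\chi''-2\chi')\sin\theta.$$
By (R2), $g(w(l))\,dl=\chi(\ln|w(l)|)\,dF(l)$. Also $\frac\pi\alpha\lambda^2\partial_yg(\lambda)=\chi(\ln\lambda)$. The area element is $e^{2r}dr\,d\theta$, so the left side of (10) equals $\int(\frac12\chi''-\chi')Q\,dr$. ∎

Apply the lemma to $\chi(r)=r\psi(r/R)$, where $\psi$ is a smooth cutoff equal to $1$ near $0$, and let $R\to\infty$. Then $\chi'\to1$ and $\chi''\to0$ boundedly. The part $(1-\alpha)_+\mathbf 1_{r<0}$ of $Q$ contributes $(1-\alpha)_+[\frac12\chi'(0)-\chi(0)]$, and the remainder of $Q$ is integrable. Hence
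$$\int_{l>0}\ln|w(l)|\,dF=\langle\ln\lambda\rangle-\mathcal A+\tfrac12(1-\alpha)_+.\tag{11}$$

### C.3 Proof of Theorem 2

We need the classical log-determinant identity
$$\int\ln(1+l/s)\,dF=\langle\ln(1+\lambda/\kappa_s)\rangle+\alpha\big[\ln(\kappa_s/s)+s/\kappa_s-1\big].$$
It holds because both sides vanish as $s\to\infty$ and have derivative $\alpha/\kappa_s-\alpha/s$. For the left side this follows from (R1). For the right side it follows from (5), which makes the expression stationary in $\kappa_s$. Letting $s\to0$,
$$\int_{l>0}\ln l\,dF=\begin{cases}\langle\ln\lambda\rangle+(\alpha-1)\ln\frac\alpha{\alpha-1}-1,&\alpha>1,\\[2pt]\langle\ln(1+\lambda/\kappa)\rangle+\alpha\ln\kappa-\alpha,&\alpha<1.\end{cases}\tag{12}$$

In (6), write $\ln\xi(l)=2\ln|w(l)|-\ln l$ for $l>0$, and add the term $(1-\alpha)\ln\xi(0)$ if $\alpha<1$. Substituting (11) and (12) gives (2) for $\alpha\ne1$.

Formula (2) is continuous at $\alpha=1$, because $\mathcal A$ is continuous and $\kappa\asymp1-\alpha$ as $\alpha\uparrow1$. Moreover, $D_{N,d}$ is non-increasing in $N$, since a rule may discard data. The case $\alpha=1$ follows by comparison with nearby ratios. ∎

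## D Monotonicity in the hierarchy

We prove Theorem 3. Let $v=\ln(\lambda'/\lambda)$, which is integrable and non-increasing. Interpolate through the profiles $\lambda_\tau=\lambda e^{\tau v}$ for $0\le\tau\le1$. A dot denotes $\partial_\tau$.

**Lemma 7.** *Let $f$ be bounded with $\langle f\rangle=0$. Suppose $f$ has the sign of $a\lambda_\tau-b$ for constants $a\in\mathbb R$ and $b>0$. Then $\langle vf\rangle\ge0$. The inequality is strict if $v$ is strictly decreasing and $\tau>0$.*

*Proof.* We must have $a>0$, since otherwise $f<0$ everywhere. Unless $f=0$ almost everywhere, there is then a point $u_0\in(0,1)$ with $f\ge0$ on $(0,u_0)$ and $f\le0$ on $(u_0,1)$. So $\langle vf\rangle=\langle(v-v(u_0))f\rangle\ge0$. In the strict case $\lambda_\tau$ is strictly decreasing, and the integrand is positive almost everywhere. ∎

Fix $\theta\in(0,\pi)$. Write $p_r=P_\theta(r-\ln\lambda_\tau)$, with $p_{-\infty}=1$, and put
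$$\Phi_\theta(\tau)=\int\big[(\langle p_r\rangle-\alpha)_+-(1-\alpha)_+\mathbf 1_{r<0}\big]\,dr.$$
Then $\mathcal A=\frac2\pi\int_0^\pi\Phi_\theta\sin^2\theta\,d\theta$. We have $\dot p_r=-v\,\partial_rp_r$, and $P_\theta'$ is bounded and integrable. By the chain rule and Fubini's theorem, $\Phi_\theta$ is absolutely continuous, and for almost every $\tau$,
$$\dot\Phi_\theta=-\sum_{(r_1,r_2)}\big\langle v\,(p_{r_2}-p_{r_1})\big\rangle.\tag{13}$$
The sum runs over the components of the open set $\{r:\langle p_r\rangle>\alpha\}$. All right endpoints are finite, since $\langle p_r\rangle\to0$ as $r\to\infty$.

Suppose $\langle p_r\rangle=\alpha$ at both ends of a component. Then $p_{r_2}-p_{r_1}$ has mean zero. Comparing denominators shows that it has the sign of
$$2\lambda_\tau\cos\theta-e^{r_1}-e^{r_2}.$$
By Lemma 7, this component contributes non-positively to (13).

**The case $\alpha\ge1$.** Every component is of the above kind, because $r_1=-\infty$ is possible only if $\alpha=1$. So each $\Phi_\theta$ is non-increasing, and $D=D_\infty-\mathcal A$ is non-decreasing.

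For strictness it suffices that the open set $\{T>\alpha\}\subset\mathbb C^+$ be non-empty for every profile. For real $a$ and $y>0$,
$$\langle\mathbf 1_{|\lambda-a|\le y}\rangle\le2y^2\,T(a+iy).$$
If $T$ were bounded, covering any bounded interval by $O(1/y)$ intervals of length $2y$ would show that it carries no spectral mass. This is impossible. The same argument shows that $\mathcal A>0$.

**The case $\alpha<1$.** There is one additional component $(-\infty,r_*)$, which contributes $\langle v(1-p_{r_*})\rangle$ to (13). Let $p=\lambda_\tau/(\lambda_\tau+\kappa)$, where $\kappa=\kappa(\tau)$ is defined by $\langle p\rangle=\alpha$. The difference $p_{r_*}-p$ has mean zero and the sign of
$$\lambda_\tau(\kappa+2e^{r_*}\cos\theta)-e^{2r_*}.$$
Lemma 7 therefore gives a bound that does not depend on $\theta$:
$$\dot\Phi_\theta\le\langle v(1-p)\rangle.\tag{14}$$

Apart from $-\mathcal A$, the terms of (2) that depend on $\tau$ are $\Psi=(1-\alpha)\ln\kappa-\frac12\langle\ln(1+\kappa/\lambda_\tau)\rangle$. Differentiating $\langle p\rangle=\alpha$ and then $\Psi$ gives
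$$\frac{\dot\kappa}\kappa=\frac{\langle vp(1-p)\rangle}{\langle p(1-p)\rangle},\qquad\dot\Psi=\frac{1-\alpha}2\,\frac{\dot\kappa}\kappa+\frac12\langle v(1-p)\rangle.$$
Put $\bar p=\langle p(1-p)\rangle/(1-\alpha)$, which lies in $(0,1)$. Integrating (14) over $\tau$ and $\theta$, we obtain
$$D(\alpha,\lambda')-D(\alpha,\lambda)\ge\frac12\int_0^1\Big\langle v\,(1-p)\Big(\frac p{\bar p}-1\Big)\Big\rangle\,d\tau.$$
The function $(1-p)(p/\bar p-1)$ has mean zero and the sign of $(1-\bar p)\lambda_\tau-\bar p\kappa$. A final application of Lemma 7 proves the inequality and its strict form. ∎

## E Power laws

We prove Corollary 4. For $k=0$ the covariance is known, so $D=0$. Strict monotonicity is Theorem 3. For $k>0$, the variable $\ln\lambda$ is exponential with mean $k$, and $S(r)=e^{-r/k}$ for $r\ge0$.

**The case $\alpha<1$.** By (9), $\mathcal A=k(1-\alpha+\alpha\ln\alpha)+O(1)$. The definition of $\kappa$ gives
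$$|\alpha-S(\ln\kappa)|\le\big\langle e^{-|\ln\lambda-\ln\kappa|}\big\rangle\le2/k,$$
so $\ln\kappa=-k\ln\alpha+O(1)$. Consequently,
$$\langle\ln(1+\kappa/\lambda)\rangle=\langle(\ln\kappa-\ln\lambda)_+\rangle+O(1)=k(\alpha-1-\ln\alpha)+O(1).$$
Substituting these three estimates into (2) gives the claim.

**The case $\alpha>1$.** Here $D_\infty-D=\mathcal A$, which is positive by Appendix D. From $P_\theta(t)=e^{-t}/(2\cosh t-2\cos\theta)$, and from $|P_\theta(t)-1|\le Ce^t$ for $t<-1$, we obtain
$$|P_\theta(t)-\mathbf 1_{t<0}|\le\frac{Ce^{-t_+}}{t^2+\theta^2}.$$
Integrating against the exponential density gives, for $k\ge1$,
$$T(e^{r+i\theta})-1\le\frac{Ce^{-r/k}}{k\theta}\quad(r\ge0),\qquad T(e^{r+i\theta})-1\le\frac C{k(|r|+\theta)}\quad(r<0).$$

Set $\ell=C/(k(\alpha-1))$. For $r\ge0$, the condition $T>\alpha$ forces $\theta<\ell e^{-r/k}$, so $Q(r)\le C\ell^2e^{-3r/k}/k$. For $r<0$ it forces $|r|+\theta<\ell$, and on this triangle $(T-\alpha)_+\sin^2\theta\le C$. Each region contributes $O(\ell^2)$ to $\mathcal A$. ∎

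## F Arbitrary generative models

We prove Theorem 5. By the chain rule, the sum defining $I_N$ is the DKL from the law of $X$ to the joint law defined by $q_0,\dots,q_{N-1}$. Its Haar average is minimized by the mixture density $\bar\rho$ of $X$. By invariance, the risk of $\bar\rho$ does not depend on $O$. So $I_N$ is the mutual information
$$I_N=H(X)-H(X\mid O),$$
where $H$ denotes differential entropy.

Put $v_\nu=\ln(\lambda'_\nu/\lambda_\nu)$ and $\Lambda_\tau=\operatorname{diag}(\lambda_\nu e^{\tau v_\nu})$. Let
$$\Sigma=O\Lambda_\tau O^{\mathrm T},\qquad V=O\operatorname{diag}(v)\,O^{\mathrm T},\qquad X=O\Lambda_\tau^{1/2}G.$$
Then $\dot X=\frac12VX$ and $\nabla\ln\bar\rho(X)=-\mathbb E[\Sigma^{-1}\mid X]\,X$. The derivatives of $\ln\bar\rho$ in $X$ and $\tau$ grow at most polynomially, so we may differentiate under the expectation. The derivative of $\ln\bar\rho$ in $\tau$ at fixed $X$ has mean zero. Hence
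$$\partial_\tau H(X)=\frac N2\,\mathbb E\operatorname{Tr}\big(\mathbb E[\Sigma^{-1}\mid X]\,\mathbb E[V\mid X]\,\Sigma_0\big).$$
On the other hand,
$$\partial_\tau H(X\mid O)=\frac N2\operatorname{Tr}V=\frac N2\,\mathbb E\operatorname{Tr}\big(\mathbb E[\Sigma^{-1}V\mid X]\,\Sigma_0\big).$$

By the reflection symmetry of B.1, all three conditional expectations are diagonal in the basis $(e_i)$. Their $i$-th diagonal entries are averages over $\nu$ with the probability weights $\pi_{i\nu}=\mathbb E[(O^{\mathrm T}e_i)_\nu^2\mid X]>0$. Subtracting and symmetrizing,
$$\partial_\tau I_N=\frac N4\,\mathbb E\sum_il_i\sum_{\mu,\nu}\pi_{i\mu}\pi_{i\nu}\,(v_\mu-v_\nu)\Big(\frac{e^{-\tau v_\nu}}{\lambda_\nu}-\frac{e^{-\tau v_\mu}}{\lambda_\mu}\Big).$$
Both $v_\nu$ and $\lambda_\nu$ are non-increasing, so every term is non-negative. For $\tau>0$, the term with $i=1$ and $(\mu,\nu)=(1,d)$ is positive, because $v_1>v_d$. Integrating over $\tau\in[0,1]$ completes the proof. ∎
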